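# Communication Gaps and Certified Policies for Swarms under Distributional Reach-avoidance Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) viewed as a distribution transformer models a robot swarm, and a distributional policy lets each robot act on the distribution of the whole swarm. An actual robot has to learn this distribution from its peers. We ask how many peers must be involved.

We consider universal reach-avoid tasks that are solvable under full information, with a polytope of initial distributions and with target and safe sets given by strict affine inequalities. The $N$ robots start at independent positions and share no randomness. They must succeed with a fixed probability and a fixed small margin, within a fixed, sufficiently long horizon. We prove a gap theorem for the communication cost, which bounds the number of robots linked to one robot by chains of polls. Either one poll of constantly many random peers suffices, or the cost is $\Theta(N)$ under oblivious polling and $\Theta(\sqrt N)$ when robots may follow referrals. The first case holds exactly when the task, after adding finite memory, has a polynomial policy with a polynomial reach-avoid certificate. It holds whenever the swarm can stay in the target, but is undecidable in general. We also determine how much a shared die helps.

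## 1 Introduction

**Distributional policies.** Akshay et al. [2024] study how to steer the distribution of an MDP into a target set while keeping it in a safe set. In their *universal* problem, this must be done from every distribution in a given initial set. They show that it suffices to let actions depend on the current distribution, and they synthesize such policies from templates, together with certificates of correctness. Their main application is to robot swarms, where they interpret the dependence on the distribution as communication between robots.

**Executing a distributional policy.** This communication is free in the model. In a swarm of $N$ robots it has to be carried out. A robot can estimate the distribution by polling a few peers, but different robots then hold different estimates and may take incompatible decisions. This raises three questions.

1. *Cost.* How must communication grow with $N$?
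2. *Certificates.* Are the tasks that templates can certify related to the tasks that are cheap to execute?
3. *Coordination.* When a task is expensive, does a common signal help, even one that carries no information about the swarm?

**Prior work and challenges.** Certificate-based methods for distributional safety, reach-avoidance and $\omega$-regular properties give the policy the exact distribution [Akshay et al., 2023; 2024; 2025]. Fu and Dubey [2026] treat finite populations under reach-avoid chance constraints, using density-feedback policies. For discounted rewards, Anand et al. [2025] show that sampling $d$ agents loses only $\tilde O(1/\sqrt d)$ in value, whatever the population size.

One might therefore expect a constant sample to suffice for every reach-avoid task with some slack. This fails even when the target and safe sets are single half-spaces. The main difficulty is to prove lower bounds against robots that have unlimited memory and relay everything they know over many rounds. Their trajectories are dependent, and they can try to use the random polling pattern itself to break ties.

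**Contributions.** Our results concern the tasks and protocols of Sections 2 and 3. In particular, inequalities are strict and success requires a positive margin.

1. *A gap theorem.* Every feasible task either has constant cost, or has cost $\Theta(N)$ under oblivious polling and $\Theta(\sqrt N)$ with referrals. The cost is constant exactly when a winning course of action can be chosen continuously in the initial distribution (Section 4).
2. *A characterization by certificates.* The constant-cost tasks are exactly those with a polynomial policy and a polynomial certificate over some finite memory. The memory cannot be omitted. The class contains all feasible tasks whose target can be held, and membership is undecidable for a fixed acyclic MDP (Section 5).
3. *The value of shared randomness.* With a shared $m$-sided die, the best limiting success probability below the two thresholds is a multiple of $1/m$ and is attained at constant cost. It is at least $1-k/m$ for a $k$-dimensional initial set, and this is tight for $m\ge k$ (Section 6).

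**Related work.** That a discrete decision cannot be made continuously is Buridan's principle [Lamport, 2012]. Continuity also governs motion planning [Farber, 2003] and wait-free computation [Herlihy and Shavit, 1999]. Our undecidability proof adapts the loop-contraction reductions of Gafni and Koutsoupias [1999] and Herlihy and Rajsbaum [1997]. Complexity gaps are known for distributed graph labelling [Naor and Stockmeyer, 1995; Chang and Pettie, 2019]. We know of none for distributional specifications.

Several tools are borrowed. Our oblivious lower bound extends the read-$k$ tail bound of Gavinsky et al. [2015] to a random, multi-round dependency structure, using the inequality of Finner [1992]. Referrals resemble direct addressing in gossip [Haeupler and Malkhi, 2014]. For referrals, both the coupling argument and the use of cycles of random pointers come from the low-revealment functions of Benjamini et al. [2005]. We combine them with min-wise sampling [Broder, 1997]. Lemma 4 uses the shifted rounding of Saks and Zhou [1999], in the form given by Dixon et al. [2023], who also prove topological lower bounds for replicable estimation. Polynomial approximation of a Lyapunov function is a standard route to converse theorems [Peet, 2009].

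## 2 Preliminaries

We write $\Delta(S)$ for the distributions on a finite set $S$, and $\|\mu-\nu\|=\max_{A\subseteq S}(\mu(A)-\nu(A))$ for total variation distance. A *stream* is a sequence $(\mu_0,\dots,\mu_K)$ of distributions. The distance between two streams is the maximum of their distances at equal times.

**MDPs and flows.** An MDP $\mathcal M=(S,Act,\delta)$ has $n=|S|$ states, a finite nonempty set $Act(s)$ of actions at each state, and transition distributions $\delta(s,a)\in\Delta(S)$. A *flow* of horizon $K$ is a stream together with numbers $q_t(s,a)\ge0$, for $t<K$, such that
$$\mu_t(s)=\sum_a q_t(s,a),\qquad \mu_{t+1}=\sum_{s,a}q_t(s,a)\,\delta(s,a).$$
Flows of a given horizon form a convex polytope. Distances between flows refer to their streams.

A *schedule* $\sigma$ assigns a distribution $\sigma_t(s)$ over $Act(s)$ to every time and state. From $\mu$ it generates a flow $\mathrm{fl}(\sigma,\mu)$, which is linear in $\mu$. Every flow arises in this way: take $\sigma_t(s)(a)=q_t(s,a)/\mu_t(s)$ wherever $\mu_t(s)>0$. Since stochastic matrices do not increase total variation distance,
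$$\|\mathrm{fl}(\sigma,\mu)-\mathrm{fl}(\sigma,\mu')\|\le\|\mu-\mu'\|.\tag{1}$$

**Tasks.** A *task* consists of an MDP, a nonempty closed polytope $\mathit{Init}\subseteq\Delta(S)$, and sets $T\subseteq H\subseteq\Delta(S)$, each defined by finitely many strict affine inequalities. We write $k=\dim\mathit{Init}$.

A stream *wins* if some $\mu_j$ lies in $T$ and all earlier distributions lie in $H$. Its *margin* is its distance from the losing streams of the same length, or $1$ if there are none. The margin is 1-Lipschitz, is positive exactly on winning streams, and does not drop when a stream is extended.

A task is *feasible* if every $\mu\in\mathit{Init}$ starts a winning flow. This is universal reach-avoidance under full information, since a policy can play the first step of a shortest winning flow from the current distribution. By (1) and compactness, a feasible task has $\gamma>0$ and schedules $\sigma^1,\dots,\sigma^L$ of a common horizon such that
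$$\text{for every }\mu\in\mathit{Init},\text{ some }\mathrm{fl}(\sigma^j,\mu)\text{ has margin}>\gamma.\tag{2}$$

**Definition 1 (Continuous plan).** A *family* is a continuous map $\Phi$ from $\mathit{Init}$ to the flows of some fixed horizon, such that $\Phi(\mu)$ starts at $\mu$. It is a *continuous plan* if every $\Phi(\mu)$ wins.

**Example 1.** A convoy comprises 95% of a swarm. Each of its robots leaves either now or one step later. It then spends one step on a road, where it is in a narrow cell with probability $0.07$. It spends the next step in the goal cell and then drifts to a sink. The other 5% are uncontrolled cross traffic and never visit the goal. A fraction $x\in[0,1]$ of them occupies a second narrow cell at time 1, and the rest do so at time 2. The parameter $x$ describes $\mathit{Init}$. The target requires more than 90% in the goal, and safety requires less than 10% in narrow cells.

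If a fraction $y$ of the convoy leaves now, the narrow cells hold $0.0665y+0.05x$ at time 1 and $0.0665(1-y)+0.05(1-x)$ at time 2. The task is feasible, since $y=1$ wins for $x\le1/2$ and $y=0$ wins for $x\ge1/2$. Reaching the target requires $y>18/19$ or $y<1/19$. Safety excludes the second option at $x=0$ and the first at $x=1$. Hence there is no continuous plan.

## 3 Distributed Reach-avoidance Problems

There are $N$ robots, with addresses $1,\dots,N$. Their initial positions are drawn independently from an unknown $\mu\in\mathit{Init}$.

A *protocol* of horizon $K$ has a fixed finite sequence of rounds, $K$ of which are move rounds. In each round, a robot tosses private coins, polls some robots, and receives everything they knew at the end of the previous round. In a move round it then chooses an action and moves according to $\delta$, independently of the others. Robots observe their own positions. Memory, computation and message size are unlimited, and programs may depend on $N$ and on the address.

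Each round $r$ has an integer budget $d_r\ge0$. We consider two regimes.

- *Oblivious polling.* The set polled by robot $i$ in round $r$ is drawn, independently of everything else, from a distribution depending only on $(r,i)$. Each robot is polled by at most $d_r$ others in expectation. This includes fixed networks.
- *Polling with referrals.* Each robot is handed $d_r$ independent uniform addresses and then polls at most $d_r$ robots. It may choose them adaptively among all handed-out addresses that it knows of, including those relayed by others.

Polling $d_r$ random peers belongs to both regimes. The *cost* of a protocol is
$$D=\prod_r(1+d_r).$$
Under oblivious polling, $D$ bounds the expected number of robots that hear, directly or indirectly, from a given robot. With referrals, it bounds the number of robots that a given robot hears from. One poll of $d$ peers costs $d+1$, and $r$ rounds with one poll each cost $2^r$.

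Let $\hat\mu_t$ be the empirical distribution of the positions after $t$ moves. An execution is *$\varepsilon$-successful* if $(\hat\mu_0,\dots,\hat\mu_K)$ has margin at least $\varepsilon$. Thus success may not hinge on a vanishing fraction of the robots.

> **Distributed Reach-avoidance.** Fix a feasible task, a margin $\varepsilon>0$, a horizon $K$ and a probability $0<p<1$. Let $D_{\rm obl}(N)$ and $D_{\rm ref}(N)$ be the least costs, in the two regimes, of a protocol that is $\varepsilon$-successful with probability at least $p$ from every $\mu\in\mathit{Init}$. How do they grow with $N$?

## 4 The Communication Gap

**Theorem 1 (Gap).** For every feasible task there are $\varepsilon_0>0$ and $K_0$ such that the following holds as $N\to\infty$, for all fixed $0<\varepsilon\le\varepsilon_0$, $K\ge K_0$ and $0<p<1$.

1. If the task has a continuous plan, then $D_{\rm obl}(N)$ and $D_{\rm ref}(N)$ are $O(1)$. A single poll of constantly many random peers gives success probability $1-e^{-\Omega(N)}$.
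2. Otherwise, $D_{\rm obl}(N)=\Theta(N)$ and $D_{\rm ref}(N)=\Theta(\sqrt N)$.

In particular, with boundedly many polls per round, the convoy of Example 1 needs $\Omega(\log N)$ rounds. The theorem is proved in Appendix B from four lemmas, which are proved in Appendix A.

**Lower bounds.** On average, every protocol behaves continuously. A cheap protocol also stays close to its average.

**Lemma 1.** For every protocol, the mean stream $(\mathbb E\hat\mu_t)_{t\le K}$, as a function of $\mu$, is the stream of a family.

**Lemma 2 (Concentration).** For every protocol of cost $D$ and horizon $K$, every $\mu$ and every $\eta>0$,
$$\Pr\Big[\max_t\|\hat\mu_t-\mathbb E\hat\mu_t\|\ge\eta\Big]\le(K+1)\,2^n\cdot\begin{cases}e^{-\eta^2N/D}&\text{under oblivious polling,}\\ D^2/(\eta^2N)&\text{with referrals.}\end{cases}$$

Without a continuous plan, the mean stream loses from some $\mu$. From that $\mu$, the probability of $\varepsilon$-success is at most the bound of Lemma 2 with $\eta=\varepsilon$. This holds for all $N,D,K$ and $\varepsilon$.

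**Upper bounds.** A *sampling rule* of size $d$ assigns a schedule $\sigma^\nu$ to each empirical distribution $\nu$ of $d$ states. To execute it, each robot polls $d$ independent uniform addresses before moving, computes $\nu$ from their positions, and follows $\sigma^\nu$. The *family of the rule* is
$$\Psi(\mu)=\mathbb E_\nu\,\mathrm{fl}(\sigma^\nu,\mu),$$
where $\nu$ comes from $d$ independent samples of $\mu$.

**Lemma 3.** Let $\eta>0$.

1. For every family $\Phi$ and all large $d$, some sampling rule of size $d$ satisfies $\|\Psi(\mu)-\Phi(\mu)\|\le\eta$ on $\mathit{Init}$.
2. When a fixed sampling rule is executed, the empirical stream is within $\eta$ of $\Psi(\mu)$ with probability $1-e^{-\Omega(N)}$, uniformly in $\mu$.

This settles the first case. In the second case no single family wins everywhere, but a list of families can be chosen so that most of them win at each point.

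**Lemma 4.** Consider a feasible task, with $\gamma$ and the horizon as in (2). For every $m$ there are $m$ families such that, at each $\mu\in\mathit{Init}$, at least $m-k$ of them have margin greater than $\gamma$.

It remains for almost all robots to agree on a random member of the list. Under oblivious polling they all ask one robot. With referrals they follow random pointers, which typically close into a cycle after $O(\sqrt N)$ steps, and they elect a leader from these cycles.

The exponent $N/D$ in the oblivious bound has the right order for all $1\le D\le N$. Split the swarm into $\lceil N/D\rceil$ groups of size at most $D$, and let each group follow a schedule from (2) guessed by one of its members. All groups guess the same suitable schedule with probability at least $L^{-\lceil N/D\rceil}$. Given this event, Lemma 2 with cost $1$ shows that the execution is $\gamma/2$-successful with probability tending to $1$.

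## 5 Certifying Constant Communication

**Policies and certificates.** A *distributionally memoryless policy* assigns a distribution $\pi(\mu,s)$ over $Act(s)$ to each $\mu\in\Delta(S)$ and $s\in S$. It induces a one-step map $F:\Delta(S)\to\Delta(S)$. Following Akshay et al. [2024, Definition 1], a universal *certificate* is a pair $(R,I)$ such that

- $\mathit{Init}\subseteq I\subseteq H$, and $R\ge0$ on $I$;
- $F(\mu)\in I$ and $R(\mu)\ge R(F(\mu))+1$ for every $\mu\in I\setminus T$.

The *extension* of a task by a finite memory $Q$ has states $S\times Q$. Its action $(a,z')$ performs $a$ and sets the memory to $z'$. The memory starts at a fixed $z_0$, and $T$ and $H$ constrain only the marginal on $S$.

A sampling rule is a polynomial policy with memory, because the probability of each sample is a polynomial in $\mu$. A certificate for it is obtained by approximating a continuous version of the time to reach $T$. The proof is in Appendix C.

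**Theorem 2 (Certificates).** For every task, the following are equivalent.

1. The task has a continuous plan.
2. Some finite-memory extension has a continuous distributionally memoryless policy that wins from every initial distribution.
3. Some finite-memory extension has a distributionally memoryless policy $\pi$ with a certificate $(R,I)$, where $\pi$ and $R$ are polynomials in $\mu$ with rational coefficients and $I$ is a sublevel set of $R$.

The policies synthesized by Akshay et al. [2024] are continuous on their invariant polytope, and they extend continuously by projecting onto it. So whenever their universal algorithms solve one of our tasks, its cost is constant. On the other hand, no continuous policy template solves Example 1, whatever its degree and finite memory.

**Targets that can be held.** Call $T$ *holdable* if every distribution in $T$ has a one-step successor in $T$. An example is a gridworld target "more than 90% in the goal" when robots may stay in the goal. All winning flows can then be made to end in $T$ at the same time, and such flows can be averaged.

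Write each inequality of $T$ and $H$ as $\sum_s g(s)\mu(s)>0$ with $|g(s)|\le1$, and call the left side its *slack*.

**Proposition 1.** Consider a feasible task with a holdable target. There are $K$ and $\zeta>0$ such that every $\mu\in\mathit{Init}$ starts a flow of horizon $K$ with slack at least $\zeta$ for $H$ at all times and for $T$ at time $K$. For any such $\zeta$, some sampling rule of size $\lceil16n/\zeta^2\rceil$ has a continuous plan as its family.

**Memory.** Under full information, distributionally memoryless policies suffice [Akshay et al., 2024, Theorem 1]. For continuous policies this is no longer true.

**Proposition 2.** Some task has a continuous plan, but no continuous distributionally memoryless policy on the original MDP wins from all of $\mathit{Init}$.

**Hardness.** Different arrival times allow a convex target to encode a union of convex sets, and hence a simplicial complex. Finding a continuous plan then amounts to contracting a loop.

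**Theorem 3.** There is a fixed MDP, acyclic apart from a sink, with deterministic transitions and only one state offering a choice, for which the following is undecidable. Given a feasible task with rational data, $\dim\mathit{Init}=2$ and $H=\Delta(S)$, does it have a continuous plan? Moreover, on positive instances, no computable function of the input size bounds the least size of a sampling rule whose family is a continuous plan.

Proposition 1 is proved in Appendix C. Proposition 2 and Theorem 3 are proved in Appendix D.

## 6 Extension to Shared Randomness

A protocol *with an $m$-sided die* is a list of $m$ protocols of the same horizon and regime. One is chosen uniformly, independently of the positions, and all robots run it. The cost is the largest of the $m$ costs.

Let $\kappa_m$ be the largest $j$ for which there are $m$ families such that, at every $\mu\in\mathit{Init}$, at least $j$ of them win. Thus $\kappa_1=1$ exactly when there is a continuous plan. The following theorem is proved in Appendix E.

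**Theorem 4 (Value of a die).** Consider a feasible task and $m\ge1$.

1. For some $\varepsilon>0$ and $K$, sampling rules of constant size with an $m$-sided die are $\varepsilon$-successful from every $\mu\in\mathit{Init}$ with probability at least $\kappa_m/m-e^{-\Omega(N)}$.
2. For all fixed $\varepsilon>0$ and $K$, protocols with an $m$-sided die have worst-case $\varepsilon$-success probability at most $\kappa_m/m+o(1)$ if their cost is $o(N)$ under oblivious polling, or $o(\sqrt N)$ with referrals.
3. We have $\kappa_m\ge m-k$. For every $k\ge1$, some feasible task with $\dim\mathit{Init}=k$ has $\kappa_m=\max(0,m-k)$ for all $m$.

In Example 1, one shared coin therefore raises the limiting success probability of cheap protocols from $0$ to exactly $1/2$.

## 7 Conclusion

For feasible tasks with strict inequalities and a fixed margin, continuity determines both whether polynomial templates with memory can certify a task and whether a swarm can execute it at constant cost. All other such tasks have the same order of cost within each polling regime. Our results do not cover specifications without slack, such as forbidding all mass in a cell, or networks whose links depend on the robots' positions. Our cost also counts robots rather than bits. We leave these variants open.

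# Appendix

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** Let $q_t(s,a)$ be the probability that a uniformly chosen robot is in $s$ after $t$ moves and plays $a$ next. Given the past, its successor has law $\delta(s,a)$. Hence $q_t$ and $\mathbb E\hat\mu_t$ satisfy the flow equations, and $\mathbb E\hat\mu_0=\mu$. Given the initial positions, the law of the execution does not depend on $\mu$. So all these quantities are polynomials in $\mu$. ∎

**Proof of Lemma 2.** Fix $t$ and $A\subseteq S$. Let $f_i$ indicate that robot $i$ is in $A$ after $t$ moves, and put $Z=\frac1N\sum_if_i$. We bound $\Pr[Z-\mathbb EZ\ge\eta]$. The lemma then follows by a union bound over $t$ and $A$.

*Oblivious polling.* We use Finner's inequality. Let $\omega_1,\dots,\omega_N$ be independent. For each nonempty $C\subseteq\{1,\dots,N\}$, let $g_C\ge0$ be a bounded function of $(\omega_i)_{i\in C}$, and let $w_C\ge0$. If $\sum_{C\ni i}w_C\le1$ for all $i$, then
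$$\mathbb E\prod_Cg_C^{w_C}\le\prod_C(\mathbb Eg_C)^{w_C}.$$

Divide the execution into blocks $0,\dots,B$, starting a new block at each round with a positive budget. Block 0 contains the initial placement. Let $c_b\ge1$ be the budget of the round that opens block $b\ge1$, and put
$$\theta_b=\frac1N\prod_{b'>b}(1+c_{b'})\le2^{-b}\frac DN.$$
Let $\omega_{b,i}$ collect the randomness of robot $i$ in block $b$: its polled set, coins and transition noise, and its initial position if $b=0$. These variables are independent. Put $Z_b=\mathbb E[Z\mid\omega_{\le b}]$ and $Z_{-1}=\mathbb EZ$.

Fix $b$ and condition on $\omega_{<b}$. Polls occur only in the first round of a block. Hence what robot $i$ knows at the end of block $b$ is now a function of $\omega_{b,i}$ alone.

Choose a robot $J$ uniformly. Let $\mathcal C$ consist of $J$ and all robots whose knowledge at the end of block $b$ reaches $J$ through later polls. By obliviousness, $\mathcal C$ is determined by $(J,\omega_{>b})$. For fixed $(J,\omega_{>b})$, the value $f_J$ depends only on the $\omega_{b,i}$ with $i\in\mathcal C$. Averaging over $(J,\omega_{>b})$ gives
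$$Z_b=\sum_Cp_Ch_C,\qquad p_C=\Pr[\mathcal C=C],$$
where $h_C\in[0,1]$ depends only on $(\omega_{b,i})_{i\in C}$.

In block $b'$, the expected number of robots that have heard from $i$ grows by a factor of at most $1+c_{b'}$. Therefore $\sum_{C\ni i}p_C\le\theta_b$.

Apply Finner's inequality with $w_C=p_C/\theta_b$ and $g_C=\exp(\lambda\theta_b(h_C-\mathbb Eh_C))$. Hoeffding's lemma gives $\mathbb Eg_C\le e^{\lambda^2\theta_b^2/8}$, and the weights sum to $1/\theta_b$. Thus
$$\mathbb E\big[e^{\lambda(Z_b-Z_{b-1})}\mid\omega_{<b}\big]\le e^{\lambda^2\theta_b/8}.$$
Since $\sum_b\theta_b\le2D/N$, we obtain $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2D/(4N)}$. Markov's inequality with $\lambda=2\eta N/D$ gives the bound $e^{-\eta^2N/D}$.

*Referrals.* Now let $\omega_{r,i}$ be the randomness of robot $i$ in round $r$, including the addresses handed to it. Let $\omega_{0,i}$ be its initial position.

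The knowledge of $i$ after round $r$ can be computed by reading these variables adaptively. First compute its knowledge after round $r-1$. Then read $\omega_{r,i}$, which determines whom it polls. Finally compute the knowledge of the polled robots after round $r-1$. If $a_r$ is the largest number of handed-out addresses read, then $a_0=0$ and $a_r\le(1+d_r)a_{r-1}+d_r$. So computing $f_i$ reads at most $D-1$ addresses.

Let $C_i$ be the set of robots for which some variable is read. Every $l\in C_i\setminus\{i\}$ occurs among the addresses read, and each newly read address is uniform given the earlier reads. Hence $\Pr[l\in C_i]\le(D-1)/N$ for $l\ne i$.

Let $i\ne j$, and take independent copies $\omega,\omega'$ of all the randomness. Let $\omega''$ agree with $\omega$ on the variables read in computing $f_i(\omega)$, and with $\omega'$ elsewhere. Then $\omega''$ has the original product law, and $f_i(\omega'')=f_i(\omega)$. Also $f_j(\omega'')=f_j(\omega')$ unless $C_i(\omega)$ meets $C_j(\omega')$. Therefore
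$$\operatorname{Cov}(f_i,f_j)\le\sum_l\Pr[l\in C_i]\Pr[l\in C_j]\le\frac{2(D-1)+(D-1)^2}{N}=\frac{D^2-1}{N}.$$
Adding the diagonal terms gives $\operatorname{Var}Z\le D^2/N$, and Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 3.** For $d$ independent samples we have $\mathbb E|\nu(s)-\mu(s)|\le\sqrt{\mu(s)/d}$, so
$$\mathbb E\|\nu-\mu\|\le\tfrac12\sqrt{n/d}.\tag{3}$$

For part 1, let $\rho$ be the Euclidean projection onto $\mathit{Init}$, and let $\sigma^\nu$ be a schedule that generates $\Phi(\rho\nu)$. By (1),
$$\|\mathrm{fl}(\sigma^\nu,\mu)-\Phi(\mu)\|\le\|\mu-\rho\nu\|+\|\Phi(\rho\nu)-\Phi(\mu)\|.$$
The right side is continuous on the compact set $\mathit{Init}\times\Delta(S)$ and vanishes when $\nu=\mu$. By (3), its expectation tends to $0$ uniformly in $\mu$ as $d\to\infty$.

For part 2, a robot's own address and its $d$ drawn addresses are all distinct with probability at least $1-(d+1)^2/N$. In that case it sees $d$ independent samples of $\mu$, which are independent of its own position. So the mean stream is within $(d+1)^2/N$ of $\Psi(\mu)$. Apply the oblivious case of Lemma 2 with cost $d+1$ and deviation $\eta/2$. ∎

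**Proof of Lemma 4.** The case $k=0$ is immediate from (2). Otherwise, (2) gives an open cover of $\mathit{Init}$. By the Lebesgue number lemma, we can identify the affine hull of $\mathit{Init}$ with $\mathbb R^k$ at such a scale that every unit cube $C$ has a schedule $\sigma^C$ with margin greater than $\gamma$ throughout $C\cap\mathit{Init}$.

For $e=0,\dots,m-1$, shift the unit grid by $(e/m,\dots,e/m)$. Let $w_e(\mu)$ be the minimum of $1$ and $2m$ times the distance from $\mu$ to the walls of this grid. If $\mu$ lies in its cube $C$, put
$$\Phi_e(\mu)=w_e(\mu)\,\mathrm{fl}(\sigma^C,\mu)+(1-w_e(\mu))\,\mathrm{fl}(\sigma^1,\mu).$$
This is a flow by convexity. It is well defined and continuous because $w_e$ vanishes on the walls.

In each coordinate, at most one $e$ places a wall at distance less than $1/(2m)$ from $\mu$. So $w_e(\mu)=1$ for at least $m-k$ values of $e$. ∎

## B Proof of Theorem 1

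Extra moves do not reduce the margin, so each upper bound need only be proved for one horizon.

**Case 1.** By compactness, a continuous plan has margin at least some $\gamma'>0$ on $\mathit{Init}$. Apply both parts of Lemma 3 with $\eta=\gamma'/3$, and take $\varepsilon_0=\gamma'/3$.

**Case 2, lower bounds.** By Lemma 1, the mean stream of any protocol loses from some $\mu$. An $\varepsilon$-successful execution from this $\mu$ is at distance at least $\varepsilon$ from the mean. Put $c=(K+1)2^n$. By Lemma 2, success probability $p$ requires
$$D\ge\frac{\varepsilon^2N}{\ln(c/p)}\quad\text{under oblivious polling},\qquad D\ge\varepsilon\sqrt{pN/c}\quad\text{with referrals}.$$

**Case 2, reduction to an almost shared die.** Take $\gamma$ and the horizon $K_0$ from (2), and put $\varepsilon_0=\gamma/4$. Choose $m$ with $k/m\le(1-p)/3$, and let $\beta=\gamma(1-p)/12$. Approximate the families $\Phi_e$ of Lemma 4 within $\gamma/4$ by sampling rules of a common size $d$.

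Suppose that a preliminary phase, which makes no moves and ignores positions, gives each robot $i$ a face $e_i$ such that
$$e_1\text{ is uniform},\qquad\Pr[e_i\ne e_1]\le\beta\ \text{ for all }i.\tag{4}$$
Robot $i$ then executes rule $e_i$.

Consider $m$ ideal executions with the same initial positions and sampled addresses, where in execution $e$ all robots use rule $e$. Given positions, addresses and faces, robots move independently. We may therefore take the actual trajectory of robot $i$ to be its trajectory in ideal execution $e_i$. We have three estimates.

- With probability at least $1-k/m$, the flow $\Phi_{e_1}(\mu)$ has margin greater than $\gamma$.
- With probability $1-o(1)$, each ideal execution $e$ is within $\gamma/2$ of $\Phi_e(\mu)$, by Lemma 3.
- With probability at least $1-4\beta/\gamma$, at most a $\gamma/4$ fraction of the robots have $e_i\ne e_1$, by Markov's inequality.

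When all three events occur, the actual margin is at least $\gamma/4$. For large $N$ this has probability at least $p$. It remains to achieve (4).

**Oblivious polling.** Robot 1 rolls a die and everyone polls it. The total cost is $N(d+1)$.

**Referrals.** Fix an integer $J$ and then a constant $A$ such that
$$\frac{2\ln(1+J)}J\le\frac\beta2,\qquad2^Je^{-A^2/2}\le\frac\beta2.$$
Let $s$ be least with $2^s\ge A\sqrt N$. The number $h\le2^{J-1}$ is chosen below.

1. Each robot $i$ is handed one address $f(i)$. It privately draws a uniform priority in $[0,1]$ and rolls a die.
2. For $j=0,\dots,s-1$, robot $i$ polls $f^{2^j}(i)$. By induction, before this poll it knows $f(i),\dots,f^{2^j}(i)$, together with the priorities and dice of $i,\dots,f^{2^j-1}(i)$.
3. If its known path contains a repetition, the robot knows the whole cycle that it reaches. It records the *chief* of that cycle, which is its least address.
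4. Each robot polls $h$ fresh addresses and adopts the die of the highest-priority chief reported. If none is reported, it uses its own die.

The total cost is $2^{s+1}(h+1)(d+1)=O(\sqrt N)$. The choice of whose die to adopt is independent of the dice, so $e_1$ is uniform. A given robot fails to find its chief with probability at most
$$\prod_{j=1}^{2^s}\max(0,1-j/N)\le e^{-A^2/2}.$$

Let $Y_h$ be the number of cycles of $f$ reached from $h$ independent uniform addresses. Condition on these addresses, on the set of cyclic points, and on $f$ outside that set. Then $f$ is a uniform permutation of the cyclic points, and the $h$ paths enter that set at $h'\le h$ fixed points. The permutation induced on these points by first return is uniform, so its expected number of cycles is $\sum_{j\le h'}1/j$. Hence $\mathbb EY_h\le1+\ln h$.

Put $\lambda_h=\mathbb E\ln Y_h$. Then $\lambda_1=0$, and Jensen's inequality gives $\lambda_{2^J}\le\ln(1+J)$. We can therefore choose $h\in\{1,2,4,\dots,2^{J-1}\}$ with
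$$\lambda_{2h}-\lambda_h\le\frac{\ln(1+J)}J.$$

Consider two distinct robots, and let $\Sigma,\Sigma'$ be the sets of cycles reached from the addresses they poll in step 4. Except with probability $2he^{-A^2/2}\le\beta/2$, all these polled robots know their chiefs. In that case the two robots agree if the highest-priority chief of $\Sigma\cup\Sigma'$ belongs to a cycle in $\Sigma\cap\Sigma'$. Priorities are independent of $f$ and of the addresses. By symmetry, the latter event therefore fails with probability
$$2\,\mathbb E\Big[1-\frac{|\Sigma|}{|\Sigma\cup\Sigma'|}\Big]\le2\,\mathbb E\ln\frac{|\Sigma\cup\Sigma'|}{|\Sigma|}=2(\lambda_{2h}-\lambda_h)\le\frac\beta2.$$
This proves (4). ∎

## C Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** *(3) implies (2).* Until it reaches $T$, the stream stays in $I\subseteq H$, and the nonnegative function $R$ drops by at least $1$ per step. So it reaches $T$.

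*(2) implies (1).* Winning within a given number of steps is an open condition on the initial distribution. Compactness gives a common horizon. The generated flows are continuous in $\mu$, and summing out the memory gives a continuous plan.

*(1) implies (3).* We may assume that the horizon $K$ is positive. By Lemma 3, some sampling rule has a family $\Psi$ with positive margin throughout $\mathit{Init}$. After a small perturbation, its finitely many schedules are rational.

Let $Q$ consist of $z_0$ and the pairs $(t,\nu)$ with $1\le t\le K$. Define the policy as follows.

- In state $(s,z_0)$, draw $\nu$ with its multinomial probability under the current marginal on $S$, play $\sigma_0^\nu(s)$, and store $(1,\nu)$.
- In state $(s,(t,\nu))$ with $t<K$, play $\sigma_t^\nu(s)$ and store $(t+1,\nu)$.
- At $t=K$, play any fixed action.

This policy is polynomial with rational coefficients. Its marginal stream is that of $\Psi$, so it wins. From now on we work in the extension, with simplex $\Delta$ and one-step map $F$.

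By compactness and $T\subseteq H$, there is $\eta>0$ such that every initial $\mu$ has some $j\le K$ with
$$\operatorname{dist}(F^j\mu,\Delta\setminus T)\ge\eta,\qquad\operatorname{dist}(F^t\mu,\Delta\setminus H)\ge\eta\quad\text{for all }t\le j.$$
Here the distance to the empty set is infinite. Put $B=K+2$. For $G\in\{T,H\}$, let $a_G(\mu)=B\max(0,1-\operatorname{dist}(\mu,\Delta\setminus G)/\eta)$. Define
$$W(\mu)=\min_{j\ge0}\Big(j+a_T(F^j\mu)+\sum_{t=0}^ja_H(F^t\mu)\Big).$$
The term for $j=0$ is at most $2B$, so only $j\le2B$ matter and $W$ is continuous. We have $W\ge0$ everywhere, $W\le K$ on $\mathit{Init}$, and $W\ge B$ outside $H$. If $\mu\notin T$ and $W(\mu)<B$, then the minimizing $j$ is positive, so $W(\mu)\ge1+W(F\mu)$.

By the Weierstrass theorem, there is a polynomial $P$ with rational coefficients such that $|P-W|\le1/4$ on $\Delta$. Set
$$I=\{\mu:P(\mu)\le K+1\},\qquad R=2P+1.$$
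Then $\mathit{Init}\subseteq I$ and $R\ge0$. On $I$ we have $W\le K+5/4<B$, so $I\subseteq H$. For $\mu\in I\setminus T$ we get $P(F\mu)\le P(\mu)-1/2$. Hence $F\mu\in I$ and $R(\mu)\ge R(F\mu)+1$. ∎

**Proof of Proposition 1.** Let $K$ be the horizon in (2). From each $\mu\in\mathit{Init}$, follow a winning flow until it enters $T$, and then stay in $T$ until time $K$. All required slacks are positive, since $T\subseteq H$. The same schedule keeps them bounded away from zero near $\mu$, so compactness gives $\zeta$.

For each $\nu$, let $\nu'$ be a point of $\mathit{Init}$ nearest to $\nu$ in total variation. Let $\sigma^\nu$ achieve slack $\zeta$ from $\nu'$. For $\mu\in\mathit{Init}$ we have $\|\mu-\nu'\|\le2\|\mu-\nu\|$. Slacks are 2-Lipschitz, so by (1) every required slack of $\mathrm{fl}(\sigma^\nu,\mu)$ is at least $\zeta-4\|\mu-\nu\|$.

Slacks are also linear. By (3), those of $\Psi(\mu)$ are at least $\zeta-2\sqrt{n/d}$, which is at least $\zeta/2$ when $d\ge16n/\zeta^2$. ∎

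## D Proofs of Proposition 2 and Theorem 3

**Lemma 5.** Let $U,V$ be finite sets and $X\subseteq\Delta(U)$ a polytope. Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_\ell$, where each $\Gamma_t\subseteq\Delta(U)\times\Delta(V)$ is given by finitely many strict affine inequalities. There is a task with $H=\Delta(S)$ and $\mathit{Init}$ an affine copy of $X$, such that flows of any horizon at least $\ell$ from $\mathit{Init}$ correspond affinely to pairs $(x,y)\in X\times\Delta(V)$, and win exactly when $(x,y)\in\Gamma$. The MDP depends only on $U$, $V$ and $\ell$.

*Proof.* Layer 0 consists of a copy of $U$ and a state $c$. Layers $1,\dots,\ell$ are copies of $U\sqcup V$. At $c$, action $v\in V$ leads to the copy of $v$ in layer 1. Every other state moves to its copy in the next layer, and layer $\ell$ moves to a sink.

Initially, put mass $1/2$ on $c$ and $x/2$ on the copy of $U$ in layer 0. If $y$ is the action distribution at $c$, then at time $1\le t\le\ell$ the distribution is $(x/2,y/2)$ on layer $t$.

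Absorbing constants, write each inequality of $\Gamma_t$ as $\alpha\cdot x+\alpha'\cdot y>0$. For each one, let $T$ require
$$\sum_u\alpha_u\,\mu(u,t)+\sum_v\alpha'_v\,\mu(v,t)+\mu(\text{states outside layer }t)>0.$$
Let $T$ also require positive total mass on layers $1,\dots,\ell$. The distribution at time $t$ then lies in $T$ exactly when $1\le t\le\ell$ and $(x,y)\in\Gamma_t$. ∎

Families of shorter horizon can be extended by a fixed schedule. So for these tasks it suffices to consider continuous maps $y:X\to\Delta(V)$.

**Proof of Proposition 2.** Use Lemma 5 with $|U|=|V|=2$, regarding $x$ and $y$ as numbers in $[0,1]$, and with
$$\Gamma_1=\{y<0.1,\ x<0.7\},\quad\Gamma_2=\{|x-0.6+0.2y|<0.01\},\quad\Gamma_3=\{y>0.9,\ x>0.3\}.$$

Put two new layers in front. In the first, half of the mass is split between two states in proportions $w$ and $1-w$, where $w\in[0,1]$ now parametrizes $\mathit{Init}$. The other half is at a state with two actions, which split it in proportions $x$ and $1-x$. The second layer holds both splits. There, let $H$ require
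$$10w-9.1<x<10w+0.1,$$
with these inequalities relaxed outside that layer as in Lemma 5. Next, the first half merges into $c$ and the second half enters the copy of $U$ in layer 0. Replace $T$ by $T\cap H$.

For a continuous plan, keep $(x,y)=(0,0)$ for $w\le0.1$ and $(x,y)=(1,1)$ for $w\ge0.9$. In between, traverse the polygonal path through $(0,0)$, $(0.6,0)$, $(0.4,1)$ and $(1,1)$. This satisfies the constraint of $H$ and stays in $\Gamma$.

Now suppose that a continuous distributionally memoryless policy wins. Then $x$ is continuous in $w$, with $x(0)<0.1$ and $x(1)>0.9$. The distribution in layer 0 depends only on $x$. So $y$ is a continuous function of $x$, and its graph over $[0.1,0.9]$ lies in $\Gamma$. This forces $y(0.1)<0.1$ and $y(0.9)>0.9$.

Hence there are $x_1<x_2$ with $y(x_1)=0.2$ and $y(x_2)=0.8$. Both points must lie in $\Gamma_2$, so $x_1>0.55$ and $x_2<0.45$, a contradiction. ∎

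**Proof of Theorem 3.** By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem. Triangulating its presentation complex gives a finite simplicial complex $Y$ in which it is undecidable whether a closed edge path is contractible. Let $V$ be its vertex set. Realize $Y$ as the set of distributions in $\Delta(V)$ whose support is a simplex.

Take a closed edge path $v_1,\dots,v_j$, with $j\ge3$ and repeated vertices allowed. Let $|U|=3$, and let $X\subseteq\Delta(U)$ be a rational convex polygon with $j$ vertices, labelled $v_1,\dots,v_j$ in order. Let $\psi:\partial X\to Y$ be the corresponding piecewise linear loop.

For each vertex or edge $E$ of $X$, let $\Lambda(E)$ be the set of labels of its vertices. Choose a rational affine function $g_E$ that is nonnegative on $X$ and vanishes there exactly on $E$. Put $\eta=1/(2|V|)$. For each simplex $\tau$ of $Y$, define
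$$\Gamma_\tau=\{(x,y):y(\tau)>1-\eta,\ \text{ and }g_E(x)>0\text{ for all }E\text{ with }\tau\not\subseteq\Lambda(E)\}.$$
Apply Lemma 5. The resulting MDP depends only on $Y$ and has the stated form. The task is feasible: for $x\in\partial X$ choose $y=\psi(x)$, and for interior $x$ choose any vertex of $Y$.

If $\psi$ is contractible, extend it to a continuous map $y:X\to Y$. Then $(x,y(x))\in\Gamma_\tau$ for $\tau=\operatorname{supp}y(x)$, so there is a continuous plan.

Conversely, let $y$ be continuous with graph in $\Gamma$. Let $\varphi(x)\in\Delta(V)$ be proportional to the vector $(\max(0,y_v(x)-\eta))_{v\in V}$. The entries of this vector sum to at least $1/2$, so $\varphi$ is continuous. If $(x,y(x))\in\Gamma_\tau$, then $\operatorname{supp}\varphi(x)\subseteq\tau$, and $\tau\subseteq\Lambda(E)$ whenever $x\in E$. Thus $\varphi$ maps $X$ into $Y$, and maps each $E$ into the simplex $\Lambda(E)$. The straight-line homotopy between $\varphi|_{\partial X}$ and $\psi$ therefore stays in $Y$, so $\psi$ is contractible. This proves undecidability.

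Finally, a sampling rule of size $d$ yields a polynomial map $y$ of degree at most $d$. For given $d$, the existence of such a map from $X$ to $\Delta(V)$ with graph in $\Gamma$ is a first-order sentence over the reals, which is decidable by Tarski's theorem. A computable bound on $d$ would therefore decide contractibility. ∎

## E Proof of Theorem 4

*Part 1.* We may assume $\kappa_m\ge1$. Take $m$ families that attain $\kappa_m$, extended to a common horizon. The $\kappa_m$-th largest of their margins is continuous and positive on $\mathit{Init}$, so it is at least some $\gamma'>0$. Apply Lemma 3 to each family with $\eta=\gamma'/3$, let the die select the rule, and take $\varepsilon=\gamma'/3$.

*Part 2.* By Lemma 1, the $m$ protocols give $m$ families. At some $\mu$, at most $\kappa_m$ of them win. For each remaining face, the probability of $\varepsilon$-success from $\mu$ is $o(1)$ by Lemma 2.

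*Part 3.* The inequality follows from Lemma 4. For tightness, apply Lemma 5 with $X$ an affine copy of $[0,1]^k$, with $V=\{0,1\}^k$, and with
$$\Gamma_v=\{(x,y):y_v>2/3,\ |x_i-v_i|<2/3\text{ for all }i\}\qquad(v\in V).$$
Rounding $x$ to a nearest corner shows that the task is feasible. It suffices to show that any $k$ continuous maps $y^1,\dots,y^k$, not necessarily distinct, all lose at a common point.

For $b\in\{0,1\}$, let $A_i^b$ be the set of $x$ such that $(x,y^i(x))\in\Gamma_v$ for some $v$ with $v_i=b$. The sets $A_i^0$ and $A_i^1$ are disjoint and open in $X$, and $A_i^b$ misses the face $x_i=1-b$. Hence
$$\phi_i(x)=\operatorname{dist}(x,X\setminus A_i^1)-\operatorname{dist}(x,X\setminus A_i^0)$$
is continuous, nonpositive on the face $x_i=0$, and nonnegative on the face $x_i=1$. By the Poincaré–Miranda theorem, $k$ such functions on the cube have a common zero $x$. Since $\phi_i$ is nonzero throughout $A_i^0\cup A_i^1$, every $y^i$ loses at $x$. ∎
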